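# The Complexity of Pruning Histories and Policies in Finite Horizon Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for Decentralized Partially Observable Markov Decision Processes (DEC-POMDPs) often shrink their search space by repeatedly discarding whatever is dominated. Aras and Dutech discard histories before building their mixed integer linear programs, and dynamic programming discards policy trees. Planning is known to be NEXP-complete. In this paper, we ask how hard the pruning itself is. We prove that deciding whether a history survives is EXP-complete, and that deciding whether a policy survives is complete for 2EXP, deterministic doubly exponential time. Each result holds for one fixed DEC-POMDP with two agents and for every order of elimination. Exhaustive pruning of policies therefore needs doubly exponential time unconditionally, which is not known for planning.

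We also show that it is EXP-complete to predict, even roughly, how many histories will be pruned. As a by-product, iterated dominance in explicitly given two-player Bayesian games is EXP-complete, even when the players have identical payoffs.

## 1. Introduction

A DEC-POMDP describes a team of agents that share a reward but act on private observations. Since the number of policies is enormous, exact planners remove those parts of the search space that an optimal solution can do without (see Section 1.1). This removal is usually regarded as a preliminary to the hard part of the work, and our aim is to find out whether that view is justified (see Section 1.2). We determine the complexity of the two main forms of pruning, and find that they lie on opposite sides of the planning problem (see Section 1.3).

### 1.1 Context

Finite horizon planning in DEC-POMDPs is NEXP-complete, already for two agents (Bernstein, Givan, Immerman, & Zilberstein, 2002). The dynamic programming algorithm of Hansen, Bernstein, and Zilberstein (2004) builds policy trees of increasing depth. It deletes a tree whenever a mixture of other trees does at least as well in all remaining circumstances. A deletion for one agent may enable deletions for the other, so the algorithm alternates between the agents until nothing changes.

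Aras and Dutech (2010) work with histories, which are only exponentially many. Before solving their mathematical programs, they delete *locally extraneous* histories, whose last action can be replaced without loss. This procedure is also iterated until nothing changes.

### 1.2 Motivations

Aras and Dutech point out the resemblance between the two procedures, and argue that work done on histories is better reused than work done on policies. Their own procedure behaves unevenly. It removes most histories in the larger instances of a broadcast channel problem and none in the tiger problem, and they report having no way to forecast its benefit short of running it (their Sections 6.1, 8.1 and 8.2).

This raises two questions. Can the outcome of pruning be obtained faster than by carrying it out? And how far apart are the two forms of pruning? Counting the objects involved answers neither. A large set may have a short description, and the elimination might always settle after a few passes.

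### 1.3 Contributions

Our results, together with the known complexity of planning, are as follows.

| Task | Complexity | Switches between agents in the worst case |
|---|---|---|
| Does a history survive? | EXP-complete (Theorem 4.1) | $2^{\Omega(T)}$ |
| Is a given value achievable? | NEXP-complete (Bernstein et al., 2002) | not applicable |
| Does a policy survive? | 2EXP-complete (Theorem 5.1) | $2^{2^{\Omega(T)}}$ |

Table 1: **Pruning and planning.** The horizon $T$ is written in unary.

For **histories**, three actions and two observations suffice. It is also EXP-complete to tell whether the procedure will remove less than 1% or more than 66% of the histories (Theorem 4.2).

Our main result concerns **policies**. It covers strict, weak and very weak dominance by mixtures, and in particular the dynamic programming algorithm. It holds for a model in which planning is trivial: repeating one joint action is optimal.

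The same construction shows that iterated dominance in **Bayesian games** is EXP-complete (Corollary 5.1).

### 1.4 Overview of this Article

Section 2 defines the two procedures and reviews earlier work. Section 3 describes the alternating machines that we simulate. Sections 4 and 5 treat histories and policies respectively. Section 6 discusses the results and Section 7 concludes.

## 2. DEC-POMDPs and Pruning

This section places both procedures in a common scheme and proves a lemma that lets us ignore the order of elimination.

### 2.1 Formal Definition

We consider two agents with the same finite sets $A$ of actions and $O$ of observations. A DEC-POMDP has a finite set $S$ of states, an initial distribution $\alpha$, stationary transition and observation probabilities, and a common reward $R(s,a,b)$. All numbers are rational. The horizon $T$ is given separately, in unary. When it acts in period $t$, an agent has received $t-1$ observations.

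A **policy**, or policy tree, maps each observation sequence of length less than $T$ to an action. We write $V(\beta,\pi_1,\pi_2)$ for the expected total reward from the initial distribution $\beta$.

A **history** always means a terminal history $a^1o^2a^2\cdots o^Ta^T$ of one agent. Its **co-histories** differ from it in the last action only. Aras and Dutech give a pair of histories a value $\mathcal R(h,h')$, which is the probability of its observations given its actions, multiplied by the sum of its expected rewards. We need only the following consequence. If $h$ and $\tilde h$ are co-histories of agent 1 ending in $a$ and $\tilde a$, and $h'$ ends in $b$, then

$$
\mathcal R(h,h')-\mathcal R(\tilde h,h')=\sum_{s}\Pr(s^T=s,\ \text{observations}\mid\text{actions})\,\big(R(s,a,b)-R(s,\tilde a,b)\big). \tag{1}
$$

The same holds for agent 2.

In all our constructions, states and observations evolve independently of the actions. We describe a step by drawing the new state and the joint observation together. Storing the last joint observation in the state gives the standard form.

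### 2.2 Pruning of Histories and of Policies

Each procedure maintains a set of remaining **items** for each agent. An item is compared with its **rivals** by its **score** on the current **tests**, as shown in Table 2.

| | Histories | Policies |
|---|---|---|
| Item | a history | a policy |
| Rivals | its co-histories | all other policies of the agent |
| Test | a remaining history of the other agent | a start $\beta\in S_0$ and a remaining policy of the other agent |
| Score | $\mathcal R$ | $V$ |

Table 2: **The two procedures.** The set of starts $S_0$ is either $\{\alpha\}$ or $S$. Our results hold for both choices.

A **belief** is a probability distribution over the current tests. An item is **removable** if, for every belief, some remaining rival has at least the same expected score. It is **strictly removable** if, for every belief, some remaining rival has a higher one. By the minimax theorem, these conditions express very weak and strict dominance by a mixture of remaining rivals (see Pearce, 1984).

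A **run** starts from all items and deletes removable items one at a time, in any order. A **switch** is a pair of consecutive deletions that concern different agents.

A run on histories is **complete** when no item is removable. This is the procedure of Aras and Dutech. Each of their passes treats one agent and then the other, so it accounts for at most two switches. They first delete the histories that can never occur; our instances for this procedure have none.

A run on policies is **complete** when no item is strictly removable. This lenient definition covers exhaustive elimination under strict, weak or very weak dominance. Dynamic programming performs a complete run with $S_0=S$ (see Appendix A).

We study two decision problems.

- **History Survival.** The input is a DEC-POMDP, a horizon and a history of agent 1.
- **Policy Survival.** The input is a DEC-POMDP, a horizon and a policy of agent 1. The policy is given as a finite-state controller, that is, a deterministic automaton that reads observations and outputs actions.

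The answer must be "yes" if every complete run keeps the item, and "no" if every complete run deletes it. Either answer is allowed when the order matters. Hardness in this sense applies to every rule for choosing the order.

**Complexity.** Removability is tested by a linear program of size polynomial in the number of items and the input length. Performing one complete run therefore puts History Survival in EXP and Policy Survival in 2EXP.

### 2.3 What Every Run Keeps

**Lemma 2.1.**

*(a) Let $Z$ be a set of items of the two agents. Suppose each member of $Z$ scores strictly more than all its rivals against some belief whose tests use only members of $Z$. Then no run deletes a member of $Z$.*

*(b) After a complete run, each remaining item scores at least as much as all its rivals, deleted or not, against some belief on the final tests. For histories, this belief can be chosen with full support.*

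*Proof:* (a) The first member of $Z$ to be deleted would not have been removable.

(b) A remaining item is not strictly removable, so against some belief it scores at least as much as its remaining rivals. A remaining history is not even removable. Against some belief it scores strictly more than its remaining rivals, if there are any, and this persists when the belief is slightly perturbed to have full support.

The chosen belief was available throughout the run. Consider the best score against it among the item and its remaining rivals. No deletion can lower this score, so its final value equals its initial value. □

### 2.4 Overview of Known Results

For games given by their full payoff matrices, iterated dominance is well studied. Knuth, Papadimitriou, and Tsitsiklis (1988) proved a P-completeness result. Gilboa, Kalai, and Zemel (1993) showed that several questions about the order of weak elimination are NP-complete. Further variants and special classes are classified by Pauly (2009) and by Brandt, Fischer, and Holzer (2010). Section 4 uses the familiar idea behind such P-hardness proofs, which is to let surviving actions carry the values of Boolean gates.

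The closest precedent for Section 5 is the work of Conitzer and Sandholm (2005) on Bayesian games. They showed that one test of dominance by a mixture takes polynomial time, and that iterated dominance by pure strategies can need exponentially many iterations. A long elimination sequence does not by itself exclude a fast way of finding its result. We know of no earlier completeness theorem for iterated dominance by mixtures in Bayesian games, or for either procedure of Table 2.

## 3. Alternating Machines

This section fixes the computation that both procedures will be made to perform.

We use alternating Turing machines with one tape, closed into a cycle of $N\ge4$ cells indexed by $\mathbb Z_N$. Each state is existential, universal or rejecting. A configuration is a word $c\in\Gamma^N$ in which exactly one letter carries the head and the state. It has two successors $c^0$ and $c^1$, which may be equal. An accepting state is modeled as an existential state that leaves the configuration unchanged. Rejecting configurations are also their own successors.

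The **window** of $c$ at cell $i$ is $c[i]=(c_{i-1},c_i,c_{i+1})$. There are maps $f_0,f_1:\Gamma^3\to\Gamma$, independent of $N$, such that

$$
(c^e)_i=f_e(c[i]). \tag{2}
$$

A **label** is a pair $(p,e)\in\mathbb Z_3\times\{0,1\}$, where $p$ is the **depth** and $e$ the **branch**. A **position** $P$ is a configuration with a label. If $P$ has configuration $c$ and depth $p$, its **child** $P^e$ has configuration $c^e$ and label $(p+1,e)$. Thus $P$, $P^0$ and $P^1$ have three different labels, and $P$ is never a child of one of its children.

The **losing** positions form the smallest set that contains:

- all rejecting positions;
- all existential positions whose two children are losing;
- all universal positions with a losing child.

The other positions are **winning**. A winning position is not rejecting and has a winning child. If it is universal, both its children are winning.

For an input $\sigma$ of length $n\geq1$, let $I_\sigma$ be the initial configuration with label $(0,0)$.

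**Lemma 3.1.** *Let $s(n)=n$, respectively $s(n)=2^n$. There is a machine for which it is EXP-hard, respectively 2EXP-hard, to decide from $\sigma$ whether $I_\sigma$ is winning. The answer is the same for all $N\ge s(n)+3$.*

*Proof:* Chandra, Kozen, and Stockmeyer (1981) proved that $\mathrm{ASPACE}(s)=\bigcup_{c>1}\mathrm{DTIME}(c^{s})$ for $s(n)\ge\log n$. By padding, this class contains an EXP-complete, respectively 2EXP-complete, language. With a larger alphabet and a step counter, we may assume that its machine uses $s(n)$ cells between two end markers and halts on every branch. Then $I_\sigma$ is winning exactly when $\sigma$ is accepted. □

We add to each machine some existential states that are unreachable from the initial state. They repeatedly increment a binary counter of $N-2$ digits and reject on overflow. For every $N\ge4$, this gives a **long chain** of losing positions

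$$
Q_0,Q_1,\dots,Q_K,\qquad K\ge2^{N-2}, \tag{3}
$$

where, for $k<K$, the position $Q_k$ is existential and has $Q_{k+1}$ as a child.

## 4. From Alternating Machines to the Pruning of Histories

This section writes a position as one observation sequence. The simulated tape therefore has length proportional to the horizon.

### 4.1 The Model

The actions are $0$, $1$ and $\star$. At each step the agents observe independent fair bits.

Choose $\kappa$ with $2^\kappa>|\Gamma|+6$, and encode labels and letters by distinct blocks of $\kappa$ bits. For $T=\kappa(N+1)+1$, a position on $N$ cells is then an observation sequence of length $T-1$.

Let $g(P)$ be $4$, $2$ or $0$ according to whether $P$ is existential, universal or rejecting. Suppose one agent, either of the two, has observed $P$ and plays $a$, while the other has observed $P^e$ and plays $b$. The reward is then

$$
3\,[a=e]+g(P)\,[a=b=\star]-5\,[b=\star], \tag{4}
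$$

where brackets denote indicators. For all other pairs of sequences the reward is zero.

By (2), a finite automaton reading both sequences can determine which case applies. It remembers the labels, the machine states, and a bounded number of letters from the beginning and the end of the input read so far. We use its state as the state of the DEC-POMDP. The resulting model depends only on the machine.

### 4.2 Surviving Histories

Write $(u,a)$ for any history with observation sequence $u$ and last action $a$. All pairs of observation sequences are equally likely. By (1), co-histories are therefore compared through their last reward, up to a common positive factor.

**Lemma 4.1.** *For every position $P$, every complete run keeps the histories $(P,0)$ and $(P,1)$. It keeps the histories $(P,\star)$ if $P$ is winning, and deletes them if $P$ is losing.*

*Proof:* Let $Z$ consist of the histories claimed to be kept, for both agents. We check the hypothesis of Lemma 2.1(a), omitting the term $-5[b=\star]$, which is common to all actions $a$.

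- Against $(P^e,0)$, action $e$ scores $3$ and the other actions score $0$.
- Let $P$ be existential, with a winning child $P^e$. Against $(P^e,\star)$, action $\star$ scores $4$ and the others at most $3$.
- Let $P$ be universal and winning. Against the equal mixture of $(P^0,\star)$ and $(P^1,\star)$, action $\star$ scores $2$ and the others $3/2$.

Hence $Z$ is kept.

Now suppose that some $(P,\star)$ remains, and take the belief of full support given by Lemma 2.1(b). Let $\gamma_e$ be its weight on histories with observations $P^e$, and let $\gamma_e^\star\le\gamma_e$ be its weight on those that end in $\star$. A history without remaining rivals is never deleted, so $\gamma_e>0$.

Against any other history, $\star$ scores no more than either of the other actions. Indeed, either the reward is zero, or $P$ is the child in (4), where playing $\star$ costs $5$ and returns at most $4$. Consequently

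$$
g(P)\,(\gamma_0^\star+\gamma_1^\star)\ \ge\ 3\max(\gamma_0,\gamma_1)\ >\ 0. \tag{5}
$$

So $P$ is not rejecting, and some $(P^e,\star)$ remains. If $P$ is universal, then $g(P)=2$, and (5) forces both $\gamma_0^\star$ and $\gamma_1^\star$ to be positive. Induction on the definition of the losing positions shows that no $(P,\star)$ with $P$ losing remains, for either agent. □

### 4.3 Summary

The pruning of histories evaluates an alternating computation in linear space. This gives the following two results.

**Theorem 4.1.** *There is a fixed DEC-POMDP with two agents, three actions and two observations for which History Survival is EXP-complete. For an infinite arithmetic progression of horizons, every complete run on this model makes $2^{\Omega(T)}$ switches.*

*Proof:* Take the machine of Lemma 3.1 with $s(n)=n$, and set $N=n+3$. By Lemma 4.1, a history $(I_\sigma,\star)$ survives exactly when $I_\sigma$ is winning.

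For the second claim, consider the chain (3). All histories $(Q_k,\star)$ are eventually deleted. For $k<K$, such a history is not removable while the other agent still has a history $(Q_{k+1},\star)$. Following the chain and alternating the agents gives at least $K$ switches. □

**Theorem 4.2.** *Given a horizon and a DEC-POMDP with two agents, three actions and two observations, it is EXP-complete to distinguish the following cases:*

- *every complete run deletes less than 1% of the histories;*
- *every complete run deletes more than 66% of the histories.*

*Proof:* Membership follows by performing a run. For hardness, we modify the previous model.

Call a sequence of length $T-1$ a *spectator* if it is not a position. At least one block of $\kappa$ bits is unused, so the positions form a fraction at most $(1-2^{-\kappa})^{N+1}$ of the sequences. Take the least $N\ge n+3$ for which this bound is at most $1/200$.

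Suppose one agent has observed a spectator, while the other has observed $I_\sigma$ and plays $b$. We now give the actions $0,1,\star$ of the first agent the rewards

$$
(3,2,0)\quad\text{if } b\ne\star,\qquad\qquad(0,2,3)-(5,5,5)\quad\text{if } b=\star.
$$

The automaton must recognize $I_\sigma$, which takes polynomially many states. Against a spectator, the agent who observed $I_\sigma$ loses at least $2$ by playing $\star$. The proof of Lemma 4.1 therefore still applies.

If $I_\sigma$ is winning, then $(I_\sigma,0)$ and $(I_\sigma,\star)$ are kept. At a spectator, action $0$ is strictly best against the first, action $\star$ against the second, and action $1$ against their equal mixture. No history of a spectator is deleted.

If $I_\sigma$ is losing, then action $0$ is strictly best at a spectator against every final belief of full support. By Lemma 2.1(b), the other two actions are deleted. This accounts for a fraction at least $\frac23\cdot\frac{199}{200}>0.66$ of all histories. □

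## 5. From Alternating Machines to the Pruning of Policies

This section writes a position as a whole policy, with one tape cell per observation sequence. The tape is now exponentially long, but two difficulties arise.

First, an agent's score depends on a belief only through its marginals at the individual cells. Fragments of different positions might therefore combine to imitate a position that has been deleted. We prevent this by making every best response use at most one label.

Second, the reward is shared. Along a chain of unique best responses to single policies, the common value rises until an equilibrium is reached. A fixed model has only $2^{O(T)}$ possible values, so such chains are too short. Classical simulations by symmetric interactions obtain long chains from weights that are exponential in the number of units (Schäffer & Yannakakis, 1991; Orponen, 1996), and such weights are not available here. Instead, we give each position an *idle* copy, which is always kept, and an *active* copy. The active copy is a best response to a mixture of the idle copy and active children. The common value need not rise along a chain of such responses.

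### 5.1 A Game on Words

The action set $A$ contains a special action $\bot$, which has no label. For each label $\ell$ and window $\omega=(\omega_{-1},\omega_0,\omega_1)\in\Gamma^3$, it also contains an **idle** action $(\ell,\omega)^\circ$ and an **active** action $(\ell,\omega)^*$. This set does not depend on $N$.

A **word** is an element of $A^N$. A position $P$ with label $\ell$ and configuration $c$ defines two words:

$$
P^\circ_i=(\ell,c[i])^\circ,\qquad P^*_i=(\ell,c[i])^*.
$$

Let $a=(\ell,\omega)^*$ have depth $p$, and let $d\in\{-1,0,1\}$. We say that $a$ **expects** $b$ at offset $d$ in either of the following cases:

- $b$ is idle with label $\ell$ and, if $d=0$, with window $\omega$;
- $b$ is active with a label $(p+1,e)$ and a window $\omega'$ such that $\omega'_{-d}=f_e(\omega)$.

Each window has a set of **counted branches**, given by the first case that applies:

$$
E(\omega)=\begin{cases}
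\emptyset&\text{if $\omega_0$ carries a rejecting state,}\\
\{0\}&\text{if $\omega_0$ carries a universal state,}\\
\{1\}&\text{if $\omega_{-1}$ carries a universal state,}\\
\{0,1\}&\text{otherwise.}
\end{cases}
$$

The payoff is built from a label term, a penalty and a bonus, defined in Table 3.

| Function | Value | Condition |
|---|---|---|
| $\mathrm{lab}(a,b)$ | $1$ | $a$ and $b$ have the same label, or both are $\bot$ |
| | $0$ | exactly one of them is $\bot$ |
| | $-2$ | otherwise |
| $\mathrm{pen}_d(a,b)$ | $0$ | $a$ is not active, or $a$ expects $b$ at offset $d$ |
| | $2$ | $a$ has depth $p$ and $b$ has depth $p-1$ |
| | $1$ | otherwise |
| $\mathrm{bon}(a,b)$ | $1$ | $a=b$, and this action is idle |
| | $20$ | $a=(\ell,\omega)^*$ has depth $p$, $b$ is active with label $(p+1,e)$, and $e\in E(\omega)$ |
| | $-2$ | as in the previous line, but $e\notin E(\omega)$ |
| | $0$ | otherwise |

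Table 3: **Payoff terms.** For each function, the first applicable line is used.

We symmetrize the last two functions:

$$
\mathrm{Pen}_d(a,b)=\mathrm{pen}_d(a,b)+\mathrm{pen}_{-d}(b,a)\in[0,4],
$$

$$
\mathrm{Bon}(a,b)=\mathrm{bon}(a,b)+\mathrm{bon}(b,a)\in[-2,20].
$$

With $\delta=1/(1000N)$, define

$$
v_i(a,y)=\frac{100}{N}\sum_{j}\mathrm{lab}(a,y_j)-\sum_{d=-1}^{1}\mathrm{Pen}_d(a,y_{i+d})+\delta\,\mathrm{Bon}(a,y_i), \tag{6}
$$

$$
U(x,y)=\sum_i v_i(x_i,y). \tag{7}
$$

Reindexing shows that $U(x,y)=U(y,x)$, so the lemmas below apply to both agents. A word $x$ is a best response to a distribution $\mu$ over words exactly when each $x_i$ maximizes $\mathbb E_{y\sim\mu}\,v_i(\cdot,y)$. Changing the action changes the sum of the last two terms of (6) by less than $13$.

### 5.2 Best Responses

**Lemma 5.1.** *A best response to any distribution uses at most one label.*

*Proof:* Draw $y$ from the distribution and $j$ uniformly. Let $m_\ell$ be the probability that $y_j$ has label $\ell$, and $m_\bot$ the probability that $y_j=\bot$. The mean of $\mathrm{lab}(a,y_j)$ is $3m_\ell+2m_\bot-2$ when $a$ has label $\ell$, and $m_\bot$ when $a=\bot$.

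If an action with label $\ell$ is optimal at some cell, comparison with $\bot$ gives

$$
3m_\ell+m_\bot-2\ge-0.13.
$$

For two different labels, the left-hand sides add up to at most $3-4=-1$. The inequality cannot hold for both. □

**Lemma 5.2.** *Let $P$ be a position and let $y$ be a word that uses at most one label. Then $P_i^*$ expects $y_{i+d}$ at offset $d$, for all $i$ and $d$, if and only if $y$ is one of $P^\circ$, $(P^0)^*$ and $(P^1)^*$.*

*Proof:* The three words have this property by (2).

Conversely, let $P$ have configuration $c$ and depth $p$, and fix a cell $j$. The action $\bot$ is never expected. If $y_j$ is idle, the condition at offset $0$ gives $y_j=P_j^\circ$. If $y_j$ is active, it has a label $(p+1,e)$, and its window $\omega'$ satisfies

$$
\omega'_{-d}=f_e(c[j-d])=(c^e)_{j-d}\qquad\text{for } d=-1,0,1.
$$

Thus $y_j=(P^e)^*_j$. So $y$ agrees at each cell with one of the three words. Their labels are different, so it agrees with the same word everywhere. □

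**Lemma 5.3.** *Let $P$ be a position.*

*(a) The word $P^\circ$ is the unique best response to itself.*

*(b) If $P$ is existential, let $\nu$ be concentrated on either one of $(P^0)^*$ and $(P^1)^*$. If $P$ is universal, let $\nu$ be uniform on the two. Then $P^*$ is the unique best response to the mixture $\frac45P^\circ+\frac15\nu$.*

*Proof:* The mean of $\mathrm{lab}$ for the label of $P$ is $1$ in (a) and $2/5$ in (b). For $\bot$ and for every other label it is at most $0$. Since $100\cdot\frac25>13$, only actions with the label of $P$ can be optimal. We compare these actions at a cell $i$.

(a) The action $P_i^\circ$ has no penalty and has $\mathrm{Bon}=2$. Every other action has a non-negative penalty and $\mathrm{Bon}=0$.

(b) The reverse penalty $\mathrm{pen}_{-d}(y_{i+d},a)$ is the same for all actions $a$ with the label of $P$. It is $0$ when $y=P^\circ$, and $2$ when $y$ is an active child.

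The forward penalties $\mathrm{pen}_d(a,y_{i+d})$ vanish for idle actions and, by Lemma 5.2, for $P_i^*$. Any other active action fails to expect $P_i^\circ$ at offset $0$. It therefore loses at least $\frac45-22\delta>0$ compared with $P_i^*$.

It remains to compare $P^*_i$ with the idle actions through their bonuses. The children whose branch is counted at cell $i$ have total probability $\theta\ge1/10$. The mean of $\mathrm{Bon}$ for $P_i^*$ is

$$
20\theta-2\left(\tfrac15-\theta\right)\ge\tfrac95,
$$

whereas for an idle action it is at most $2\cdot\frac45=\frac85$. □

The next lemma is the converse: an active word cannot be justified without its children.

**Lemma 5.4.** *Suppose $P^*$ is a best response to a distribution $\mu$ over words that each use at most one label. Then $P$ is not rejecting, and $\mu((P^e)^*)>0$ for some $e$. If $P$ is universal, this holds for both values of $e$.*

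*Proof:* Let $P$ have configuration $c$ and depth $p$. At a cell $i$, we compare $a=P_i^*$ with $a^\circ=P_i^\circ$. Their label terms are equal.

Against an action $b$ at offset $d$, the additional penalty of $a$ is

$$
D=\mathrm{pen}_d(a,b)+\mathrm{pen}_{-d}(b,a)-\mathrm{pen}_{-d}(b,a^\circ).
$$

We claim that $D\ge0$, and that $D\ge1$ when $a$ does not expect $b$ at offset $d$. There are four cases.

- If $b$ is not active, the last two terms are zero.
- If $b$ is active with depth $p+1$, the last two terms cancel, both penalties being $2$.
- If $b$ is active with depth $p$, the first two penalties are $1$ and the third is at most $1$.
- If $b$ is active with depth $p-1$, the first penalty is $2$ and the third is $1$.

This proves the claim.

Let $\eta_i$ be the probability under $\mu$ that $a$ fails to expect $y_{i+d}$ at some offset $d$. Put

$$
\Delta_i(y)=\mathrm{Bon}(a,y_i)-\mathrm{Bon}(a^\circ,y_i).
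$$

We have $\Delta_i\le20$, because $\mathrm{Bon}(a^\circ,\cdot)\geq0$. Since $a$ is at least as good as $a^\circ$, the claim gives

$$
0\le\eta_i\le\delta\,\mathbb E_\mu\Delta_i\le20\delta. \tag{8}
$$

Let $\rho$ be the probability that $y$ is none of $P^\circ$, $(P^0)^*$ and $(P^1)^*$. By Lemma 5.2 and (8),

$$
\rho\le\sum_i\eta_i\le20\delta N=\tfrac1{50}.
$$

Finally, let $\theta_i=\sum_{e\in E(c[i])}\mu((P^e)^*)$. We have $\Delta_i(y)=-2$ when $y=P^\circ$, and also when $y=(P^e)^*$ with $e\notin E(c[i])$. Using (8) again,

$$
0\le\mathbb E_\mu\Delta_i\le-2+22(\theta_i+\rho).
$$

Hence $\theta_i\ge\frac1{11}-\frac1{50}>0$ at every cell $i$, and in particular some active child has positive probability. A rejecting position has a cell with $E(c[i])=\emptyset$, so $P$ is not rejecting. A universal position has one cell with $E(c[i])=\{0\}$ and another with $E(c[i])=\{1\}$, so both active children have positive probability. □

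### 5.3 A Fixed DEC-POMDP

We now build one DEC-POMDP that contains the game $U$ for every $N=2^r$ with $r\geq2$. Its actions are those of Section 5.1, and its observations are $0$, $1$ and $\#$.

Apart from the last joint observation, the state is either $\mathit{free}$ or a triple $(d,k,z)$. Here $d\in\{-1,0,1\}$ is an offset, $k\in\{-1,0,1\}$ a carry, and $z\in\{0,1\}$ a flag. The initial state is $(0,0,1)$.

With probability $1/2$, a step is a **reset**. Both agents observe $\#$, and the new state is uniform among $\mathit{free}$ and the three triples $(d,d,1)$. Otherwise the step proceeds as follows.

- In state $\mathit{free}$, the agents observe independent fair bits and the state stays $\mathit{free}$.
- In state $(d,k,z)$, agent 1 observes a fair bit $o_1$. Write $o_1+k=o_2+2k'$ with $o_2\in\{0,1\}$. Agent 2 observes $o_2$, the carry becomes $k'$, and the flag is multiplied by an independent fair bit.

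The rewards are

$$
R(\mathit{free},a,b)=100\,\mathrm{lab}(a,b),
$$

$$
R((d,k,z),a,b)=-\mathrm{Pen}_d(a,b)+\frac{z\,[d=0]}{1000}\,\mathrm{Bon}(a,b).
$$

Let $T=r+2$ and $N=2^r$. We identify cell $i$ with the observation sequence made of $\#$ followed by the $r$ binary digits of $i$, least significant first. The **word of a policy** lists its actions at these $N$ sequences.

Fix an idle action $a_0$. Let $\pi[x]$ be the policy that has word $x$ and plays $a_0$ at every other sequence.

**Lemma 5.5.**

*(a) If a policy is optimal against a belief, its word is a best response in $U$ to the induced distribution of the other agent's word.*

*(b) If $x$ is the unique best response to $\mu$ in $U$, then $\pi[x]$ is the unique optimal policy, from the initial state, against $\pi[y]$ with $y\sim\mu$.*

*Proof:* The agents see the same resets, so one of them ends at a cell exactly when the other does. From any state, this event has probability $2^{-(r+1)}=1/(2N)$.

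Given the event, the four outcomes of the first reset are equally likely. After $\mathit{free}$, the two cells are independent and uniform. After $(d,d,1)$, agent 1 is at a uniform cell $i$ and agent 2 is at $i+d$. The flag is then still $1$ with probability $1/N$, independently of $i$. Therefore, for policies with words $x$ and $y$ and for any start $\beta$,

$$
V(\beta,\pi_1,\pi_2)=V_0+\frac{U(x,y)}{8N^2}, \tag{9}
$$

where $V_0$ depends only on $\beta$ and on the actions outside the cells. This proves (a).

For (b), the other agent plays $a_0$ outside the cells. In every state, $a_0$ is an optimal reply to $a_0$: it maximizes the label term, incurs no penalty, and is the only action with a positive bonus. In state $(0,0,1)$ it is the only optimal reply. From the initial state, every observation sequence has a positive probability of occurring and ending in $(0,0,1)$. Since actions do not influence the process, playing $a_0$ everywhere outside the cells is the only way to maximize $V_0$. The claim follows from (9). □

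### 5.4 Summary

The pruning of policies evaluates an alternating computation in exponential space. We can now state our main result.

**Theorem 5.1.** *There is a fixed DEC-POMDP with two agents and three observations that has the following properties, for either choice of the starts $S_0$.*

*(i) Policy Survival is 2EXP-complete.*

*(ii) For every $T\ge4$, every complete run on policies makes at least $2^{\,2^{T-2}-2}$ switches.*

*(iii) Repeating one joint action is optimal, from every state and for every horizon.*

*Proof:* Use the model of Section 5.3, for the machine of Lemma 3.1 with $s(n)=2^n$. We first determine which of the policies $\pi[P^*]$ survive.

For both agents, let $Z$ contain the policies $\pi[P^\circ]$ for all positions $P$, and the policies $\pi[P^*]$ for all winning $P$. By Lemmas 5.3 and 5.5(b), this set satisfies the hypothesis of Lemma 2.1(a). Every run therefore keeps it.

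Now consider the end of a complete run. By Lemmas 2.1(b) and 5.5(a), the word of each remaining policy is a best response to a distribution over the words of the other agent's remaining policies. By Lemma 5.1, all these words use at most one label, so Lemma 5.4 applies. Induction on the definition of the losing positions shows that no remaining policy has a word $P^*$ with $P$ losing.

(i) Given $\sigma$ of length $n$, set $T=n+4$, so that $N=2^{n+2}$. We have shown that every complete run keeps $\pi[I_\sigma^*]$ if $I_\sigma$ is winning, and deletes it otherwise. The word $I_\sigma^*$ is constant outside $O(n)$ cells. A controller with $O(n^2)$ states can count the observations and recognize these cells, and it can be built in polynomial time. This proves hardness. Membership was noted in Section 2.2.

(ii) For the chain (3), all policies $\pi[Q_k^*]$ of both agents are eventually deleted, while the policies $\pi[Q_k^\circ]$ are kept. Let $k<K$. By Lemmas 5.3(b) and 5.5(b), one agent's $\pi[Q_k^*]$ is not removable while the other agent still has $\pi[Q_{k+1}^*]$. This forces at least $K\ge2^{N-2}$ switches, where $N=2^{T-2}$.

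(iii) The joint action $(a_0,a_0)$ maximizes the label term, has no penalty, and has $\mathrm{Bon}=2$. A pair with a larger bonus has consecutive depths and so incurs a penalty of at least $2$, which outweighs its bonus. Hence $(a_0,a_0)$ maximizes the reward in every state, and actions do not influence the states. □

The game $U$ also has a consequence outside planning. In a Bayesian game, a pure strategy assigns an action to every type. We consider dominance between such strategies, measured by expected payoff, that is, dominance in the *ex ante* normal form.

**Corollary 5.1.** *Given a two-player Bayesian game by its payoff tables, and a pure strategy, it is EXP-complete to decide whether the strategy survives iterated strict dominance by mixed strategies. This holds with identical payoffs, independent uniform types and a fixed action set. Hardness also holds for weak and very weak dominance, under every order of elimination.*

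*Proof:* The normal form has exponential size, which gives membership.

For hardness, use the machine with $s(n)=n$ and let $N=n+3$. The types are the cells. For types $i$ and $j$, let the payoff be $N^2$ times the sum of the terms of (7) that involve $x_i$ and $y_j$. The game has polynomial size, its pure strategies are the words, and its expected payoff is $U$.

Lemmas 5.1 to 5.4 hold for every $N\ge4$, and Lemma 2.1 holds with words as items. The first part of the proof of Theorem 5.1 then shows that $I_\sigma^*$ survives exactly when $I_\sigma$ is winning. □

## 6. Discussion

We first draw the consequences of the theorems, and then address some questions about their scope.

### 6.1 Analysis of the Results

Both problems are complete for deterministic time classes, so the time hierarchy theorem gives lower bounds that rest on no conjecture. For some $c>0$ and inputs of length $m$, no algorithm decides History Survival in time $2^{m^c}$, and none decides Policy Survival in time $2^{2^{m^c}}$. For planning, NEXP-completeness is known to imply only a bound of the first kind.

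There is a similar contrast for memory. An optimal joint policy can be found in exponential space, for example by enumeration. The fate of a single policy under pruning cannot be decided in exponential space unless EXPSPACE = 2EXP.

### 6.2 Questions

**Q1: Is the doubly exponential cost not obvious from the number of trees that dynamic programming keeps?**

That number bounds the cost of listing the trees. It leaves open that they could be stored and queried in compressed form. Theorem 5.1 excludes every representation of the surviving set that can be both built and queried for membership in singly exponential time. Part (ii) adds that a cheap pass would not suffice, because the number of passes is itself doubly exponential.

**Q2: How can a step of an exact planner be harder than planning?**

A planner needs one optimal joint policy. Exhaustive pruning also decides, for every suboptimal policy, whether it can be justified by a belief over policies that can be justified in turn. In our model, the whole computation takes place among policies that a planner has no need to examine.

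**Q3: What do the results leave open?**

They are worst-case statements about exact pruning carried to completion. The margins in Section 5 are exponentially small in $T$, so the theorem does not cover pruning with a fixed tolerance. Nor does it cover methods that stop after a few passes or keep a bounded number of trees (Seuken & Zilberstein, 2007).

The action set of Section 5 is fixed but large, and we do not know how small it can be made. We have also not determined the complexity of History Survival with two actions.

## 7. Conclusion

We determined the complexity of the two kinds of iterated pruning used by exact planners for finite horizon DEC-POMDPs. Pruning histories is EXP-complete, and even a rough forecast of its effect is that hard. Pruning policies is 2EXP-complete, already in one fixed model whose optimal policy is constant. The two procedures are thus separated by a full exponential, with planning between them. This gives a worst-case justification for the preference of Aras and Dutech for histories, and shows that the forecast they lacked admits no efficient general method.

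## Appendix A. Dynamic Programming as a Run

Hansen et al. (2004) showed that their algorithm performs iterated elimination in the normal form. We recall the argument in our terms.

At stage $t$, the algorithm forms the set $Y_i$ of all trees of depth $t$ whose subtrees were kept for agent $i$ at stage $t-1$. It deletes $q\in Y_i$ when a mixture $\nu$ of other trees of $Y_i$ does at least as well, from every state and against every remaining tree of the other agent. It continues until no deletion is possible.

Let $X_i$ be the set of policies of horizon $T$ whose subtrees for the last $t$ periods all lie in $Y_i$. Initially $X_i$ contains all policies, and passing to the next stage leaves it unchanged.

Suppose $q$ is deleted, and take a policy in $X_i$ that uses $q$. Replace each occurrence of $q$ by a draw from $\nu$. Whenever such an occurrence is reached, the process is in some state and the other agent is about to execute one of its remaining trees. The replacement therefore does not lower the value, and it yields a mixture of policies of $X_i$ that avoid $q$.

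Deleting $q$ thus amounts to a sequence of valid deletions from $X_i$, all for the same agent. After stage $T$ we have $X_i=Y_i$, and nothing is removable. The algorithm therefore performs a complete run with $S_0=S$, and it changes agent exactly as often as this run does.
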